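# Duopoly Impulse Games with Vanishing Fixed Costs: Selection of the Cost-Weighted Cartel Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms can each move a $d$-dimensional jump-diffusion to any point by paying a purely fixed cost $\varepsilon\kappa_i$. We study Markov equilibria with disjoint closed intervention regions and targets that do not depend on the current state. Suppose that the coefficients are bounded and Lipschitz and that the Brownian part is non-degenerate. Suppose also that the profits $\Pi_1,\Pi_2$ are $C^1$, Lipschitz and strictly concave, tend to $-\infty$, and have different maximisers; weaker hypotheses suffice. We prove that as $\varepsilon\to0$, the outcome of *every* sequence of such equilibria converges to the maximiser of $\Pi_1/\kappa_1+\Pi_2/\kappa_2$. The limit is Pareto efficient and does not depend on the drift, the volatility, the jumps or the discount rates. The efficiency loss has order $\varepsilon^{1/3}$, and we compute its constant and the limiting strategies. For small $\varepsilon$ and jumps of finite variation, we prove that equilibria exist when $d=1$. In any dimension, under further smoothness and transversality conditions, they exist after an $o(\varepsilon^{1/3})$ change of the profits, which the limit theorem allows.

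**Keywords:** *Impulse control, stochastic differential games, jump-diffusion, Markov perfect equilibrium, equilibrium selection, duopoly, advertising.*

## 1 Introduction

An advertising campaign cannot be bought in arbitrarily small amounts. Starting from this observation, Mguni [Mgu18] modelled an advertising duopoly as a non-zero-sum impulse game driven by a jump-diffusion, and studied it through verification theorems. A verification theorem tests a candidate that has already been guessed. It leaves open how the market is divided, whether the division is efficient, and whether another equilibrium would divide it differently.

This paper answers these questions when the costs are purely fixed and small, and either firm can move the whole state. The firms have no contracts, transfers or history-dependent punishments. Nevertheless, they end up where a cartel would put them if it weighted each firm's profit by the reciprocal of that firm's fixed cost. The costs disappear in the limit, but their ratio decides the outcome.

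### Background Material

Zero-sum games with two impulse controllers were treated by Cosso [Cos13]. In the non-zero-sum case, Dutta and Rustichini [DR95] obtained two-sided $(s,S)$ equilibria in a one-dimensional model. Aïd, Basei, Callegaro, Campi and Vargiolu [ABC+20] proved a general verification theorem. They also solved a symmetric one-dimensional game with linear payoffs, and studied limits of their explicit equilibria as the costs vary. That is the closest result to ours. Their equilibria come in a family of translates, so no location is selected. Basei, Cao and Guo [BCG22] extended verification to many players, and Zabaljauregui [Zab19] gave an algorithm for symmetric games.

In a duopoly with continuous effort, Budd, Harris and Vickers [BHV93] found by asymptotic expansions that the state tends to move towards higher joint payoffs. Pei [Pei25] constructs some asymptotically efficient Markov equilibria in a repeated bargaining game with small commitment costs. For a single controller, small fixed costs are analysed by rescaling, and the loss typically has order $\varepsilon^{1/2}$ [Dix91, AMS15]. We know of no earlier theorem that identifies a common small-cost limit for the Markov equilibria of a general class of non-zero-sum impulse games.

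### Contribution

Theorem 4.1 gives this limit in any dimension, under assumptions A.1–A.3 and for equilibria as in Definition 3.1. It requires no symmetry, no threshold form, and no regularity of the value functions or free boundaries. Under additional hypotheses, Theorems 4.2 and 4.3 construct equilibria to which it applies. We do not prove existence for unperturbed profits when $d\ge2$.

Two ideas in the proof are borrowed. Lemma 5.2 is a probabilistic form of the non-degeneracy estimate for obstacle problems [Caf98]. Proposition 6.1 squeezes the intervention regions between best responses, in the spirit of [BFP01] and of Gieczewski's uniqueness theorem for wars of attrition [Gie23]. Our best responses are not monotone, so we use a contraction.

### Organisation

Section 2 presents the duopoly problem, Section 3 the game, and Section 4 the main results. Sections 5 and 6 prove the limit theorem. Section 7 gives an example and Section 8 concludes. The existence proofs are in the appendix.

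## 2 A Duopoly Investment Problem: Competing Campaigns

A vector $x\in\mathbb R^d$ describes consumer opinion, such as the relative standing of two brands and the weight placed on various product features. Opinion drifts and suffers shocks. Firm $i$ earns $\Pi_i(x)$ per unit of time, and it can reposition opinion by a campaign costing $\varepsilon\kappa_i$. When $d=1$ this is a contest for market share. When $d\ge2$, most states are worse for both firms than some other state, so efficiency is also at stake.

The model differs from the duopoly in [Mgu18], where each firm moves its own coordinate and also pays a proportional cost.

Here is the intuition for the result. The state is trapped in a layer of width about $\varepsilon^{1/3}$, and each firm defends one side. Inside the layer, profits are nearly linear. The resulting local game is overdetermined: it has a solution only if the two marginal profits, each divided by the corresponding fixed cost, are equal and opposite.

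## 3 Description of the Game

Between campaigns the state follows

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+\int\gamma(X_{t-},z)\,\tilde N(dt,dz).$$

Here $B$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure with intensity $\nu$. If Firm $i$ runs campaigns at times $\tau_{i,1}\le\tau_{i,2}\le\cdots$, it receives

$$J_i=\mathbb E\Big[\int_0^\infty e^{-\rho_it}(\Pi_i+r_i)(X_t)\,dt-\varepsilon\kappa_i\sum_k e^{-\rho_i\tau_{i,k}}\Big],\qquad \rho_i,\kappa_i>0 .$$

The functions $r_i$ are bounded Borel perturbations. We call this game $\mathcal G(\varepsilon,r)$. The duopoly of Section 2 is $\mathcal G(\varepsilon,0)$.

**Definition 3.1.** A *Markov profile* consists of disjoint closed sets $S_1,S_2\subset\mathbb R^d$, possibly empty, and probability measures $\pi_1,\pi_2$ on $\mathbb R^d$. Whenever the state is in $S_i$, Firm $i$ pays its cost and the state is redrawn independently from $\pi_i$. Several campaigns may follow one another at the same instant.

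The profile is a *Markov equilibrium* if, from every initial state, campaigns do not accumulate in finite time, the payoffs $V_1,V_2$ are finite, and neither firm gains by deviating. A deviation of Firm $i$ is any adapted sequence of campaigns, made while the state is outside the rival's region, under which campaigns do not accumulate.

**Remark 3.2.** Once a firm has decided to pay, the current state no longer affects payoffs. State-independent targets are therefore what the Markov principle of [MT01] prescribes.

The equilibria of this game supplied by [ABC+20, Theorem 3.3] also have the form above. There each firm has a unique target $y_i$. Moreover $S_i=\{V_i=V_i(y_i)-\varepsilon\kappa_i\}$, and the rival's payoff satisfies $V_j=V_j(y_i)$ on $S_i$. A point $x\in S_1\cap S_2$ would give $V_1(y_2)=V_1(x)$, hence $y_2\in S_1$. Then $V_2(y_2)=V_2(y_1)=V_2(x)=V_2(y_2)-\varepsilon\kappa_2$, which is impossible.

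### Standing Assumptions

Put $f_i=\Pi_i/\kappa_i$ and $F_\theta=\theta f_1+(1-\theta)f_2$ for $\theta\in[0,1]$.

**A.1.** The coefficients $\mu,\sigma$ are bounded and Lipschitz. For some $\bar\gamma\in L^2(\nu)$, we have $|\gamma(x,z)|\le\bar\gamma(z)$ and $|\gamma(x,z)-\gamma(y,z)|\le\bar\gamma(z)|x-y|$.

**A.2.** The $f_i$ are $C^1$, Lipschitz and bounded above. For each $\theta\in[0,1]$ there is a point $x(\theta)$ such that $x_n\to x(\theta)$ whenever $\theta_n\to\theta$ and $\sup F_{\theta_n}-F_{\theta_n}(x_n)\to0$.

**A.3.** At every point $x(\theta)$, we have $\sigma^\top(\nabla f_1-\nabla f_2)\ne0$.

By A.2, $x(\theta)$ is the unique maximiser of $F_\theta$ and is continuous in $\theta$. Assumptions A.2 and A.3 hold if $\sigma\sigma^\top$ is positive definite and the profits are as in the abstract.

### Notation

The rival of Firm $i$ is Firm $j$. We write $\|\cdot\|$ for the supremum norm, $B(x,R)$ for a closed ball, and $s=\varepsilon^{1/3}$. Exit times from a ball refer to its interior. Finally,

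$$x^*=x(1/2)=\arg\max\Big(\frac{\Pi_1}{\kappa_1}+\frac{\Pi_2}{\kappa_2}\Big),\qquad g=|\sigma^\top\nabla f_1|(x^*)=|\sigma^\top\nabla f_2|(x^*)>0 .$$

## 4 Main Results

Given an equilibrium, define the *excess profit* of Firm $i$ by

$$h_i=f_i-\rho_i\big(\kappa_i^{-1}\sup V_i-\varepsilon\big).$$

By Lemma 5.1 below, this equals $(\Pi_i-\rho_iV_i)/\kappa_i$ up to $O(\varepsilon)$.

**Theorem 4.1 (Selection).** *Assume A.1–A.3. Let $\varepsilon_n\to0$ and $\|r^n_i\|=o(\varepsilon_n^{1/3})$, and take any Markov equilibrium of each game $\mathcal G(\varepsilon_n,r^n)$. Put $\ell_n=(3g^2\varepsilon_n/4)^{1/3}$.*

*(i) We have $\rho_iV_i^n\to\Pi_i(x^*)$ uniformly on $\mathbb R^d$. For each $t>0$, the equilibrium state at time $t$ tends to $x^*$ in probability, uniformly in the initial state.*

*(ii) The gap to the Pareto frontier satisfies*
$$\max_x\,\min\{h^n_1(x),h^n_2(x)\}\sim \ell_n/\sqrt6 .$$

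*(iii) For large $n$ both regions are non-empty, and $\pi^n_i$ is carried by the maximisers of $V^n_i$. Any sequence $y_n$ of such maximisers satisfies $y_n\to x^*$ and $h^n_i(y_n)\sim\ell_n$. For fixed $R,\eta>0$ and large $n$, the inclusions*
$$\{h^n_k\le-(1+\eta)\ell_n\}\subset S^n_k\subset\{h^n_k\le-(1-\eta)\ell_n\},\qquad k=1,2,$$
*hold within $B(y_n,R\varepsilon_n^{1/3})$.*

Thus each firm waits until its excess profit falls to about $-\ell_n$, and then restores it to about $+\ell_n$. With equal costs, competition maximises total profit in the limit.

For existence we use two further conditions.

**A.4.** $\bar\gamma\in L^1(\nu)$.

**A.5.** The $f_i$ are $C^3$ and $\sigma$ is $C^2$, with bounded derivatives of every positive order up to these. Put
$$\Delta=\tfrac12\big(f_1-f_2-f_1(x^*)+f_2(x^*)\big).$$
For some $c_0>0$, on the set $\{|\Delta|\le c_0\}$ the $f_i$ are bounded and $|\sigma^\top\nabla\Delta|^2\ge c_0$.

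**Theorem 4.2.** *Assume A.1–A.4 and $d=1$. Suppose that $\Pi_1$ is non-decreasing on $(-\infty,x^*]$ and $\Pi_2$ is non-increasing on $[x^*,\infty)$. For all small $\varepsilon$, the game $\mathcal G(\varepsilon,0)$ has a Markov equilibrium in which $S_1,S_2$ are half-lines and the targets are deterministic.*

For concave profits the monotonicity condition always holds, after reflecting the line if necessary.

**Theorem 4.3.** *Assume A.1–A.5, with $d$ arbitrary. There are continuous $r_i^\varepsilon$ with $\|r_i^\varepsilon\|=o(\varepsilon^{1/3})$ such that, for all small $\varepsilon$, the game $\mathcal G(\varepsilon,r^\varepsilon)$ has a Markov equilibrium with deterministic targets.*

If this profile is played in $\mathcal G(\varepsilon,0)$, no deviation of Firm $i$ gains more than $2\|r_i^\varepsilon\|/\rho_i$.

## 5 Equilibria at Small Scales

In Sections 5 and 6 we fix a sequence as in Theorem 4.1 and usually omit $n$. Dividing $J_i$ by $\kappa_i$, we take $\kappa_i=1$. It suffices to prove the conclusions along a further subsequence of any given subsequence, so we extract subsequences freely. Constants $C$ do not depend on $n$, and estimates are meant for large $n$.

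Unless stated otherwise, $X$ is now the *uncontrolled* process. Let $\tau_i$ be its entrance time in $S_i$, and let $\tau=\tau_1\wedge\tau_2$. Put

$$u_i=V_i-\sup V_i+\varepsilon,\qquad \tilde h_i=h_i+r_i-\rho_iu_i,\qquad p_i^n=\varepsilon^{-1}\!\int u_i\,d\pi_j .$$

### Preliminaries

**Lemma 5.1.**

*(a) We have $0\le u_i\le\varepsilon=\sup u_i$. In particular, $\|\tilde h_i-h_i\|=o(s)$.*

*(b) We have $u_i=0$ on $S_i$ and $u_i=\varepsilon p_i^n$ on $S_j$. If $S_i\neq\emptyset$, then $u_i=\varepsilon$ holds $\pi_i$-almost everywhere.*

*(c) Let $T$ be the minimum of a constant and the entrance time in a closed set containing $S_j$. Then*
$$u_i(x)\ge\mathbb E_x\Big[\int_0^T\tilde h_i(X_t)\,dt+u_i(X_T)\Big],\tag{5.1}$$
*with equality if the set also contains $S_i$.*

*(d) On $S_i$ we have $h_i\le\|\tilde h_i-h_i\|=o(s)$.*

*Proof.* Let $M=\sup V_i$, which is finite because profits are bounded above. Outside $S_j$, Firm $i$ can jump to any point and then resume its strategy. Hence $V_i\ge M-\varepsilon$ there.

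On $S_j$, the function $V_i$ equals the constant $\int V_i\,d\pi_j$. Campaigns do not accumulate, so $\pi_j(S_j)<1$. The constant is therefore an average of values taken outside $S_j$. This proves (a). On $S_i$ we have $M-\varepsilon\le V_i=\int V_i\,d\pi_i-\varepsilon$, which gives (b).

For (c), let
$$Q_t=e^{-\rho_it}u_i(X_t)+\int_0^te^{-\rho_it'}(h_i+r_i)(X_{t'})\,dt'.$$
Firm $i$ may wait until $T$ and then resume its strategy. Hence $\mathbb E_xQ_T\le u_i(x)$, with equality if waiting is what the strategy prescribes. By the Markov property, $\mathbb E_x[Q_T-Q_{T\wedge t}]\le0$ for each $t$, with the same case of equality. Now take expectations in the identity
$$u_i(X_T)+\int_0^T\tilde h_i(X_t)\,dt=Q_T+\int_0^\infty\rho_ie^{\rho_it}(Q_T-Q_{T\wedge t})\,dt .$$

If (d) failed at $x\in S_i$, then $\tilde h_i$ would be positive on a ball around $x$ that misses $S_j$. Then (5.1) would give $u_i(x)>0$. ∎

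By A.1 and Doob's inequality, there is $C_0$ such that every stopping time $T\le1$ satisfies
$$\mathbb E_x\sup_{t\le T}|X_t-x|^2\le C_0\,\mathbb E_xT .\tag{5.2}$$
The probability of a jump larger than $\lambda s$ during $[0,T]$ is at most $\nu(\bar\gamma>\lambda s)\,\mathbb E_xT$. For fixed $\lambda>0$, dominated convergence gives $s^2\nu(\bar\gamma>\lambda s)\to0$.

**Lemma 5.2.** *Let $c,\lambda,m>0$ satisfy $c>C_0m/\lambda^2$. Suppose that $B(x_n,2\lambda s)$ misses $S_j$, and that $h_i\le-cs$ and $u_i\le m\varepsilon$ on this ball. Then $x_n\in S_i$ for large $n$.*

*Proof.* Let $T$ be the minimum of $1$, $\tau$ and the exit time from $B(x_n,\lambda s)$. If $u_i(X_T)>0$, then $T$ is either $1$ or the exit time. Also $u_i(X_T)\le m\varepsilon$, unless a jump larger than $\lambda s$ has occurred. Equality in (5.1) gives
$$0\le u_i(x_n)\le s\,\mathbb ET\,\big(-c+C_0m/\lambda^2+o(1)\big).$$
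Hence $\mathbb ET=0$. The regions are closed, so $x_n\in S_1\cup S_2$, and therefore $x_n\in S_i$. ∎

We next locate the equilibrium relative to the Pareto frontier. If $h_1\le h_2$ at $x(1)$, put $\theta_n=1$. Failing that, if $h_2\le h_1$ at $x(0)$, put $\theta_n=0$. Otherwise use continuity to choose $\theta_n\in(0,1)$ with $h_1=h_2$ at $x(\theta_n)$. Writing $\bar x_n=x(\theta_n)$, in all cases we have
$$\theta_nh_1+(1-\theta_n)h_2\le\Gamma:=\min_i h_i(\bar x_n),\quad\text{with equality at }\bar x_n.\tag{5.3}$$
In particular $\Gamma=\max_x\min_ih_i(x)$.

Pass to a subsequence on which $\theta_n\to\theta$ and $p_i^n\to p_i\in[0,1]$, and put $x_0=x(\theta)$. At $x_0$, let $G_0=|\sigma^\top(\nabla f_1-\nabla f_2)|$ and $e=(\nabla f_1-\nabla f_2)/G_0$. Since $\nabla F_\theta(x_0)=0$,
$$\nabla f_1(x_0)=g_1e,\qquad\nabla f_2(x_0)=-g_2e,\qquad g_1=(1-\theta)G_0,\quad g_2=\theta G_0 .$$
Our aim is to prove that $g_1=g_2$.

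Write $|h|=\max(|h_1|,|h_2|)$. Call a sequence $x_n$ *near* if both $h_i(x_n)/s$ have finite limits, and *far* if $|h(x_n)|/s\to\infty$. Every sequence has a subsequence of one of these kinds.

**Lemma 5.3.**

*(a) Suppose $|h(x)|\ge Rs$, with $R$ larger than a fixed constant. Let $T$ be the minimum of $s^2$, $\tau$ and the exit time from $B(x,s)$. Then*
$$\mathbb E_xT\le 2s^2/R,\qquad\mathbb P_x(T<\tau)\le C/R,\qquad\mathbb E_x|X_T-x|^2\le Cs^2/R .$$

*(b) We have $\Gamma\le Cs$, and every near sequence tends to $x_0$.*

*Proof.* The $h_i$ are uniformly Lipschitz. Hence, on $B(x,s)$, one of the $\tilde h_i$ has constant sign and modulus at least $Rs/2$. Equality in (5.1) gives $(Rs/2)\,\mathbb E_xT\le\varepsilon$. The other two bounds follow from (5.2) and Markov's inequality.

Suppose $\Gamma/s\to\infty$ along a subsequence. By Lemma 5.1(d), $B(\bar x_n,s)$ misses both regions, which contradicts (a). So $\Gamma\le Cs$. For a near sequence, (5.3) now gives $\sup F_{\theta_n}-F_{\theta_n}(x_n)\le Cs$, and A.2 applies. ∎

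### Rescaling

Around a near sequence write $x=x_n+s\xi$ and $\zeta=e\cdot\xi$. Locally uniformly in $\xi$,
$$h_1/s\to\hat h_1(\zeta),\qquad h_2/s\to\hat h_2(\zeta),\tag{5.4}$$
where $\hat h_1,\hat h_2$ are affine with slopes $g_1,-g_2$.

Let $Y_t=(X_{s^2t}-x_n)/s$, with $Y_0$ bounded, and let $B^n_t=B_{s^2t}/s$. Then
$$Y_t-Y_0-\sigma(x_0)B^n_t\to0\quad\text{in probability, uniformly on bounded time intervals.}\tag{5.5}$$
Indeed, the drift contributes $O(s)$, and $\sigma(X)-\sigma(x_0)\to0$ by (5.2). Jumps with $\bar\gamma\le\eta$ contribute a martingale whose second moment is at most $t\int_{\bar\gamma\le\eta}\bar\gamma^2d\nu$, which is small with $\eta$. For fixed $\eta$, the remaining jumps occur with probability $O(s^2)$, and their compensator contributes $O(s)$.

Thus $Z=e\cdot Y$ is asymptotic to $Z_0+W$, where $W=e\cdot\sigma(x_0)B^n$ is a standard Brownian motion in the same filtration.

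**Lemma 5.4.** *We have $\sup_x\mathbb E_x\tau\le Cs^2$.*

*Proof.* By the Markov property it suffices to find $C$ with $\sup_x\mathbb P_x(\tau>Cs^2)\le1/2$. If there were none, $\tau/s^2$ would fail to be tight along some near or far sequence of starting points.

Lemma 5.3(a) excludes far sequences. For a near sequence, fix a large $R$. Since $g_1+g_2>0$, (5.4) and (5.5) give a time $t$ with
$$\limsup_n\mathbb P\big(|h(X_{s^2t})|<Rs\big)\le1/R.$$
Lemma 5.3(a) then gives $\limsup_n\mathbb P(\tau>(t+1)s^2)\le C/R$. So $\tau/s^2$ is tight. ∎

### Neither firm obtains its preferred point

**Lemma 5.5.** *We have $0<\theta<1$.*

*Proof.* By symmetry it suffices to exclude $\theta=1$. In that case $g_1=0<g_2$.

*Step 1. For $\eta>0$, no subsequence has points $y_n$ with $h_2(y_n)\ge\eta s$ and $\mathbb P_{y_n}(\tau_1<\tau_2)\to0$.*

Suppose that such points exist, and let $T$ be the entrance time in $\{h_2\le\eta s/2\}$. By Lemma 5.1(d), the process cannot enter $S_2$ before $T$. Hence $\mathbb P_{y_n}(\tau<T)\to0$. For a far sequence this contradicts Lemma 5.3(a).

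For a near sequence, (5.1) gives
$$\varepsilon\ge(\eta s/3)\,\mathbb E[Ls^2\wedge T\wedge\tau]\qquad\text{for every }L.$$
By (5.4) and (5.5), it follows that $3/\eta\ge\mathbb E[L\wedge T']$, where $T'$ is the time at which a standard Brownian motion first reaches $\eta/(4g_2)$. This is false for large $L$, since $\mathbb ET'=\infty$.

*Step 2. We have $\max(\Gamma,0)=o(s)$.*

Otherwise $\Gamma\ge\eta s$ along a subsequence. Since $\nabla f_1(x_0)=0$, for each $R$ the ball $B(\bar x_n,Rs)$ eventually misses $S_1$. Lemma 5.4 and (5.2) give $\mathbb P_{\bar x_n}(\tau_1<\tau_2)\to0$. As $h_2(\bar x_n)\ge\Gamma$, this contradicts Step 1.

*Step 3. The contradiction.*

Add the two equalities (5.1) at time $t\wedge\tau$ with weights $\theta_n$ and $1-\theta_n$, and let $t\to\infty$. By (5.3), Step 2 and Lemma 5.4,
$$u_1(x)/\varepsilon\le p_1^n\,\mathbb P_x(\tau_2<\tau_1)+o(1)\qquad\text{uniformly in }x .$$
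Taking suprema shows that $p_1=1$ and $S_2\ne\emptyset$. Integrating against $\pi_2$ then gives points $y_n$ with $u_2(y_n)=\varepsilon$ and $\mathbb P_{y_n}(\tau_1<\tau_2)\to0$.

Let $T$ now be the entrance time in $\{h_2\ge\eta s\}$. By (5.1) and Lemma 5.4,
$$1=u_2(y_n)/\varepsilon\le C\eta+\mathbb P_{y_n}(T<\tau)+\mathbb P_{y_n}(\tau_1<\tau_2)+o(1).$$
For small $\eta$ this gives $\mathbb P_{y_n}(T<\tau)\ge1/2$. The strong Markov property at $T$ then yields points of the kind excluded in Step 1. ∎

## 6 The Local Game and the Selection Theorem

We now know that $g_1,g_2>0$. For a near sequence write
$$\hat h_1(\zeta)=g_1(\zeta-\zeta_1),\qquad\hat h_2(\zeta)=g_2(\zeta_2-\zeta),\qquad\delta=\zeta_2-\zeta_1 .$$
Since $\theta g_1=(1-\theta)g_2$, we have
$$\theta\hat h_1+(1-\theta)\hat h_2\equiv\theta g_1\delta.\tag{6.1}$$
Put $\hat u_i(\xi)=u_i(x_n+s\xi)/\varepsilon$ and $\hat S_i=(S_i-x_n)/s$. The next result shows that, however irregular the regions are, the local picture is one-dimensional.

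**Proposition 6.1.** *Let $x_n$ be near. If $p_1=p_2=0$ and $\delta\le0$, then $\hat u_i(0)\to0$ for both firms. In every other case, let $w>0$ be the unique solution of*
$$\delta=\frac w3-\frac{p_1/g_1+p_2/g_2}{w^2},\tag{6.2}$$
*and put*
$$\alpha_i=\frac w3+\frac{p_i}{g_iw^2},\qquad a=\zeta_1-\alpha_1,\qquad b=\zeta_2+\alpha_2=a+w .$$
*Define $U_i(y)=g_iy^2(\alpha_i-y/3)$ on $[0,w]$, extended by $0$ to the left and by $p_i$ to the right. Then, locally uniformly,*
$$\hat u_1\to U_1(\zeta-a),\qquad\hat u_2\to U_2(b-\zeta).$$
*Compact subsets of $\{\zeta<a\}$ eventually lie in $\hat S_1$, and compact subsets of $\{\zeta>a\}$ eventually miss it. The same holds for $\hat S_2$, with $\{\zeta>b\}$ and $\{\zeta<b\}$.*

*Proof.* In the first case, add the equalities (5.1) with weights $\theta_n$ and $1-\theta_n$. Stop at the minimum $T$ of $\tau$, $Ls^2$ and the exit time from $B(x_n,Ls)$. By (6.1),
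$$\theta_n\hat u_1(0)+(1-\theta_n)\hat u_2(0)\le o(1)+\mathbb P(T<\tau).$$
By Lemma 5.4 and (5.2), the last probability is at most $C/L$ for $L\ge1$. This settles the first case, which we exclude from now on.

*Step 1. Bounding half-spaces.* For a sequence of sets, consider the values $e\cdot\xi$, where $\xi$ ranges over limits of subsequences of points chosen from the sets. Let $a^+$ be the supremum of these values for $\hat S_1$, and $a^-$ their infimum for the complement of $\hat S_1$. Let $b^-$ be their infimum for $\hat S_2$, and $b^+$ their supremum for the complement of $\hat S_2$.

Thus compact subsets of $\{\zeta<a^-\}$ eventually lie in $\hat S_1$, and compact subsets of $\{\zeta>a^+\}$ eventually miss it. The corresponding statements hold for $\hat S_2$.

Lemma 5.1(d) gives $a^+\le\zeta_1$ and $b^-\ge\zeta_2$. Lemma 5.2 with $m=\lambda=1$ gives $a^->-\infty$ and $b^+<\infty$. Hence all four numbers are finite, $a^-\le a^+$ and $b^-\le b^+$. Disjointness gives $a^+\le b^+$.

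*Step 2. Best responses to half-spaces.* For $c\in\mathbb R$ let
$$\varphi_c(\zeta)=g_1(\zeta-c)^2\Big(\zeta_1-c-\frac{\zeta-c}3\Big).$$
Then $\frac12\varphi_c''+\hat h_1=0$ and $\varphi_c(c)=\varphi_c'(c)=0$. For $\beta\in\mathbb R$ and $y\ge0$,
$$\varphi_{\beta-y}(\beta)=g_1y^2(\zeta_1-\beta+2y/3).$$
This is non-positive up to $y=\frac32\max(\beta-\zeta_1,0)$, and then increases from $0$ to $\infty$. Let $y(\beta)$ be the largest $y$ at which it equals $p_1$, and put $A_1(\beta)=\beta-y(\beta)$. Then $A_1(\beta)\le\min(\beta,\zeta_1)$, and
$$\varphi_c(\beta)\le p_1\ \text{ if }A_1(\beta)\le c\le\beta,\qquad\varphi_c(\beta)\ge p_1\ \text{ if }c\le A_1(\beta).\tag{6.3}$$

If $p_1>0$, then $\beta-\zeta_1=2y/3-p_1/(g_1y^2)$. Hence $0<y'<3/2$ and $|A_1'|<1$. If $p_1=0$, then $A_1$ has slope $1$ to the left of $\zeta_1$ and slope $-1/2$ to its right.

*Step 3. A comparison formula.* Start $Y$ at points $\xi_n\to\xi$, possibly along a subsequence, and put $\zeta=e\cdot\xi$. Let $T$ be the entrance time of $Y$ in a closed set containing $\hat S_2$. Let $T_L$ be the minimum of $T$, $L$ and the exit time from $B(0,L)$. Suppose that, for large $n$, $Z$ stays before $T_L$ in a bounded interval that does not depend on $L$.

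Brownian motion leaves this interval, so (5.5) gives
$$\lim_{L\to\infty}\limsup_n\mathbb P(T_L<T)=0.$$
By (5.5), the jumps of $Y$ up to time $L$ also tend to zero in probability. Cut off $\varphi_c$ smoothly outside a neighbourhood of the interval. Apply Itô's formula to $\varphi_c(Z_0+W)$ and subtract the result from (5.1). By (5.4) and (5.5),
$$\hat u_1(\xi_n)-\varphi_c(\zeta)\ge\mathbb E\big[\hat u_1(Y_{T_L})-\varphi_c(Z_{T_L})\big]+o(1),\tag{6.4}$$
with equality if the closed set also contains $\hat S_1$.

*Step 4. We have $a^+\le\max_{[b^-,b^+]}A_1$.* Let $c$ be this maximum and let $c\le\zeta\le b^+$. Stop when $Y\in\hat S_2$ or $Z\le c$. Up to errors that vanish in probability, there are two possibilities on $\{T_L=T\}$:

- $Z_T=c$, where $\hat u_1\ge0=\varphi_c$;
- $Y_T\in\hat S_2$ and $Z_T\in[b^-,b^+]\cap[c,\infty)$, where $\hat u_1=p_1\ge\varphi_c$ by (6.3).

Letting $n\to\infty$ and then $L\to\infty$ in (6.4), we get
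$$\liminf_n\hat u_1(\xi_n)\ge\varphi_c(\zeta).\tag{6.5}$$
Now $\varphi_c>0$ on $(c,\zeta_1]$, whereas $\hat u_1=0$ on $\hat S_1$. Since $a^+\le\min(\zeta_1,b^+)$, we conclude that $a^+\le c$.

*Step 5. We have $a^-\ge\min_{[b^-,b^+]}A_1$.* Denote this minimum by $\underline a$, and take any $c\le\underline a$. By (6.3), $\varphi_c\ge p_1$ on $[b^-,b^+]$. The affine factor of $\varphi_c$ is decreasing and is non-negative at $b^+$, so $\varphi_c\ge0$ on $(-\infty,b^+]$.

Stop on $\hat S_1\cup\hat S_2$ and use equality in (6.4). This gives
$$\limsup_n\hat u_1(\xi_n)\le\varphi_c(\zeta)\qquad\text{for }\zeta\le b^+ .\tag{6.6}$$
For $\zeta<a^-$ the bound is immediate, since $\hat u_1(\xi_n)=0$ eventually.

Taking $c=\zeta$ shows that $\hat u_1\to0$ locally uniformly on $\{\zeta\le\underline a\}$. Also $\underline a\le\min(\zeta_1,b^-)$. We may therefore apply Lemma 5.2 at points $x_n+s\xi_n$ whose limit has $\zeta<\underline a$, choosing first $\lambda$ and then $m$ small. These points eventually lie in $S_1$. Hence $a^-\ge\underline a$.

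*Step 6. Contraction.* We have proved that $[a^-,a^+]\subset A_1([b^-,b^+])$. Exchanging the firms and reversing $\zeta$ gives $[b^-,b^+]\subset A_2([a^-,a^+])$ for the corresponding map $A_2$. Both maps are $1$-Lipschitz, so the two intervals have the same length.

If $p_i>0$, then $A_i$ strictly shortens every non-degenerate interval. If $p_1=p_2=0$, then $\delta>0$, so $b^->\zeta_1$ and $A_1$ halves the length of $[b^-,b^+]$. In either case the intervals must be single points $a$ and $b$, with $a=A_1(b)$ and $b=A_2(a)$.

Put $w=b-a$, which is positive because some $p_i>0$ or $\delta>0$. The equation $\varphi_a(b)=p_1$ says that $\zeta_1-a=w/3+p_1/(g_1w^2)$. The analogous formula holds for $b-\zeta_2$. Adding them gives (6.2), whose right-hand side is strictly increasing in $w$. Finally, (6.5) and (6.6) with $c=a$ give the limit of $\hat u_1$. The limit of $\hat u_2$ follows by symmetry. ∎

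With $g_i,p_i$ fixed, let $\bar U_i(w)=\max U_i$. There are two regimes.

- If $g_iw^3\le6p_i$, then $w\le2\alpha_i$. The function $U_i$ is strictly increasing on $[0,w]$, and $\bar U_i=p_i$.
- If $g_iw^3>6p_i$, the maximum is attained only at $y=2\alpha_i<w$, and $\bar U_i=\frac43g_i\alpha_i^3>p_i$. Here $d\alpha_i/dw=\frac13-2p_i/(g_iw^3)>0$.

So $\bar U_i$ is non-decreasing, and it is strictly increasing wherever it exceeds $p_i$.

**Lemma 6.2.** *Along a far sequence, $u_i(x_n)/\varepsilon\le p_i\,\mathbb P_{x_n}(\tau_j<\tau_i)+o(1)$.*

*Proof.* If $h_i(x_n)/s$ is bounded above, use equality in (5.1) with the time $T$ of Lemma 5.3(a). The integral contributes at most $Cs\,\mathbb ET=o(\varepsilon)$, and $\mathbb P(T<\tau)\to0$.

If instead $h_i(x_n)/s\to+\infty$, then $B(x_n,2s)$ misses $S_i$, and $h_j(x_n)/s\to-\infty$ by (5.3). Lemma 5.2 gives $x_n\in S_j$, and the claim follows. ∎

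**Proof of Theorem 4.1.** Pass to a subsequence on which $\Gamma/(\theta g_1s)\to\delta^*\in[-\infty,\infty)$. By (5.3) and (6.1), every near sequence has $\delta\le\delta^*$. If $\delta^*$ is finite, then $\bar x_n$ is near and has $\delta=\delta^*$.

*Step 1. It is impossible that $p_1=p_2=1$.* By Lemma 5.4 one of the regions, say $S_1$, is non-empty along a subsequence. If $p_2=1$, Lemma 5.1(b) gives points $y_n$ with $u_1(y_n)=\varepsilon$ and $u_2(y_n)/\varepsilon\to1$. By Lemma 6.2 they have no far subsequence, so we may apply Proposition 6.1 around them.

Since $U_i\le1=p_i$, both $U_i$ are strictly increasing on $[0,w]$. Then $U_1(-a)=1$ requires $b\le0$, while $U_2(b)=1$ requires $b\ge w>0$. This is a contradiction. By symmetry we may assume that $p_1<1$.

*Step 2. The targets lie where the layer is widest.* Take any points $y_n$ with $u_1(y_n)/\varepsilon\to1$. By Lemma 6.2 they have no far subsequence. Along a near subsequence, the first case of Proposition 6.1 cannot occur. Thus (6.2) defines a width $w$ around $y_n$, and also a width $w^*\ge w$ around $\bar x_n$. The proposition at $\bar x_n$ shows that both regions are non-empty for large $n$. Moreover,
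$$1=U_1(-a)\le\bar U_1(w)\le\bar U_1(w^*)\le1 .$$
Since $p_1<1$, strict monotonicity gives
$$w=w^*,\qquad\delta=\delta^*,\qquad -a=2\alpha_1<w,\qquad\tfrac43g_1\alpha_1^3=1 .$$

Consequently $u_2(y_n)/\varepsilon\to U_2(w-2\alpha_1)$. This limit does not depend on the points $y_n$ or on the subsequence. The convergence is therefore uniform over the maximisers of $u_1$. Integrating against $\pi_1$ gives
$$U_2(w-2\alpha_1)=p_2=U_2(w).\tag{6.7}$$
So $U_2$ is not strictly increasing on $[0,w]$, and $p_2<\bar U_2(w)\le1$. The same argument now applies to Firm 2, with the same $w$.

*Step 3. The overdetermined system.* On $[0,w]$ we have $U_2'(y)=g_2\big(\alpha_2^2-(y-\alpha_2)^2\big)$. As $y$ runs over $[w-2\alpha_1,w]$, the quantity $y-\alpha_2$ runs over $[\delta-\alpha_1,\delta+\alpha_1]$. By (6.7), $U_2'$ has mean zero on this range. Together with the same fact for the other firm and Step 2, this yields
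$$\alpha_2^2=\delta^2+\tfrac13\alpha_1^2,\qquad\alpha_1^2=\delta^2+\tfrac13\alpha_2^2,\qquad g_1\alpha_1^3=g_2\alpha_2^3=\tfrac34 .\tag{6.8}$$

The first two equations force $\alpha_1=\alpha_2=:\alpha$. The last two then force $g_1=g_2$. Therefore $\theta=1/2$, $x_0=x^*$ and $g_i=g$. Since $\delta=w-2\alpha>0$, we obtain
$$\alpha=\Big(\frac3{4g}\Big)^{1/3},\qquad\delta=\sqrt{\tfrac23}\,\alpha,\qquad w=2\alpha+\delta,\qquad p_1=p_2=\frac12-\frac1{3\sqrt6}.\tag{6.9}$$

*Step 4. Conclusions.* Note that $g\alpha s=\ell_n$. Hence $\Gamma\sim g\delta s/2=\ell_n/\sqrt6$, which is (ii).

In the local picture, $\hat h_i=-g\alpha$ at the boundary of Firm $i$'s region and $\hat h_i=g\alpha$ at its target. So (iii) follows from Step 2, Lemma 5.3(b) and Proposition 6.1.

Since $h_i(\bar x_n)=\Gamma$, we have $\rho_iV_i=f_i(\bar x_n)-\Gamma+\rho_iu_i\to f_i(x^*)$ uniformly. Finally, consider the controlled process on $[t-s,t]$. By Lemma 5.4, a campaign occurs in this interval with probability at least $1-Cs$. Every campaign ends within $o(1)$ of $x^*$. The drift and martingale parts oscillate by $O(\sqrt s)$ in $L^2$ over the interval, because the coefficients are bounded. This proves (i). ∎

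## 7 Examples

**Example 7.1 (The duopoly revisited).** Let $X$ be a Lévy process with finite second moments and non-degenerate Gaussian part. Take
$$\Pi_i(x)=-\beta_i\sqrt{1+|x-x_i|^2},\qquad\beta_i>0,\quad x_1\ne x_2 .$$
Assumptions A.1–A.3 hold. With $\psi(t)=t/\sqrt{1+t^2}$, the selected state is the point of the segment $[x_1,x_2]$ at which
$$\frac{\beta_1}{\kappa_1}\,\psi(|x^*-x_1|)=\frac{\beta_2}{\kappa_2}\,\psi(|x^*-x_2|).$$
Lowering a firm's fixed cost moves $x^*$ towards that firm's preferred point. A favourable drift or greater patience has no effect on $x^*$.

Suppose also that the jumps have finite variation. Then Theorem 4.2 applies when $d=1$. Theorem 4.3 applies in every dimension when $\beta_1/\kappa_1\ne\beta_2/\kappa_2$.

To check A.5, suppose that the first ratio is the larger. Then $\Delta\to-\infty$ at infinity. A critical point of $\Delta$ lies on the line through $x_1$ and $x_2$, at a distance $t$ beyond $x_1$ that satisfies
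$$\frac{\psi(t)}{\psi(t+|x_1-x_2|)}=\frac{\beta_2\kappa_1}{\beta_1\kappa_2}.$$
As $\log\psi$ is strictly concave, there is only one such point, and it is the maximiser of $\Delta$. It differs from $x^*$ by A.3. So for small $c_0$ the set $\{|\Delta|\le c_0\}$ is compact and contains no critical point.

## 8 Conclusion

Under A.1–A.3, when both firms can reset the state at small, purely fixed costs, all Markov equilibria in the sense of Definition 3.1 approach one efficient outcome. The ratio of the costs fixes the point on the Pareto frontier. The Brownian volatility fixes the leading constant of the loss.

We have not treated proportional costs, restrictions on the direction of impulses, or randomised intervention times. Existence for unperturbed profits when $d\ge2$ is also left open.

## 9 Appendix

We again take $\kappa_i=1$. Under A.4, the generator $\mathcal L$ of $X$ satisfies
$$(\mathcal L-\rho_i)u=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2u)+\mathcal R_iu,$$
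$$\mathcal R_iu=\Big(\mu-\int\gamma\,d\nu\Big)\cdot\nabla u+\int\big(u(\cdot+\gamma)-u\big)\,d\nu-\rho_iu .$$
Thus $|\mathcal R_iu|\le C(\|u\|+\operatorname{Lip}u)$. By dominated convergence, the non-local term has a modulus of continuity that depends on $u$ only through $\operatorname{Lip}u$.

The following is a verification lemma of the type found in [ABC+20, Mgu18].

**Lemma 9.1.** *Let $S_1,S_2$ be disjoint and closed, let $D$ be the complement of their union, and let $y_1,y_2\in D$. Let the $r_i$ be bounded and continuous. Suppose that constants $m_i$ and Lipschitz functions $u_i$ satisfy the following conditions.*

*(a) $0\le u_i\le\varepsilon=u_i(y_i)$, with $u_i=0$ on $S_i$ and $u_i=u_i(y_j)$ on $S_j$.*

*(b) $u_i$ is $C^2$ in $D$ and locally $C^{1,1}$ outside $S_j$.*

*(c) $(\mathcal L-\rho_i)u_i+f_i+r_i-m_i$ vanishes in $D$ and is non-positive almost everywhere on $S_i$.*

*Then these regions and targets form a Markov equilibrium, with $V_i=u_i+m_i/\rho_i$.*

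*Proof.* The targets lie in the open set $D$. The times between campaigns are therefore drawn from two fixed laws on $(0,\infty]$. Hence campaigns do not accumulate and the payoffs are finite.

Put $V_i=u_i+m_i/\rho_i$. The coefficients and the non-local term are continuous. So mollifications of $u_i$ satisfy the inequality in (c) outside $S_j$, and the equality in $D$, up to errors that vanish locally uniformly. Apply Itô's formula up to exit times from compact subsets, and pass to the limit using quasi-left-continuity of $X$. It follows that, between campaigns,
$$e^{-\rho_it}V_i(X_t)+\int_0^te^{-\rho_it'}(f_i+r_i)(X_{t'})\,dt'$$
is a supermartingale until $S_j$ is entered, and a martingale until $D$ is left.

A campaign by the rival leaves $V_i$ unchanged. A campaign by Firm $i$ raises $V_i$ by at most $\varepsilon$, and a prescribed campaign raises it by exactly $\varepsilon$. Sum over campaigns and let time tend to infinity, using that $V_i$ is bounded and $f_i$ is bounded above. Every deviation earns at most $V_i$, and the prescribed strategy earns $V_i$. ∎

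### Proof of Theorem 4.2

The hypotheses give $f_1'(x^*)>0>f_2'(x^*)$. For $\theta$ near $1/2$ put
$$c=x(\theta),\qquad G=f_1'(c)-f_2'(c),\qquad\lambda=(|\sigma(c)|^2/G)^{1/3}.$$
Use the coordinate $x=c+\lambda s\zeta$, and write $u_i=\varepsilon\hat u_i$. We seek a continuation region $\{0<\zeta<w\}$, targets at $\zeta=\xi_1,\xi_2$, and levels $m_i=f_i(c+\lambda s\zeta_i)$.

Define $\hat h_i$ as in Section 6, with $g_1=1-\theta$ and $g_2=\theta$. The equation in Lemma 9.1(c) becomes
$$\tfrac12\hat u_i''+\hat h_i+\mathcal E_i=0\quad\text{on }[0,w],\tag{9.1}$$
where
$$\mathcal E_i=\frac{|\sigma(c)|^2}{|\sigma(x)|^2}\,\frac{f_i-m_i+\mathcal R_iu_i}{sG\lambda}-\hat h_i .\tag{9.2}$$

Let $q=(\theta,w,\zeta_1,\zeta_2,\xi_1,\xi_2)$, and identify $C[0,w]$ with $C[0,1]$ by dilation. Given $q$ and an arbitrary $\mathcal E\in C[0,1]^2$, solve (9.1) with $\hat u_1=\hat u_1'=0$ at $0$ and $\hat u_2=\hat u_2'=0$ at $w$. Extend both solutions continuously by constants. Let $\Psi(q,\mathcal E)\in\mathbb R^6$ have components
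$$\hat u_i'(\xi_i),\quad\hat u_i(\xi_i)-1\quad(i=1,2),\qquad\hat u_1(\xi_2)-\hat u_1(w),\qquad\hat u_2(\xi_1)-\hat u_2(0).$$
Then $\Psi(q,\mathcal E)=\Psi_0(q)+O(\|\mathcal E\|)$, where $\Psi_0$ is polynomial. Formula (6.9) with $g=1/2$ gives the zero
$$q^*=(\tfrac12,\ 2\alpha+\delta,\ \alpha,\ \alpha+\delta,\ 2\alpha,\ \delta).$$

The Jacobian $J$ of $\Psi_0$ at $q^*$ is invertible. To see this, put $\alpha_1=\zeta_1$, $\alpha_2=w-\zeta_2$ and $\delta=\zeta_2-\zeta_1$. Up to non-vanishing factors, the two derivative conditions read $\xi_1=2\alpha_1$ and $\xi_2=w-2\alpha_2$. After this substitution, the other four conditions are (6.8), again up to non-vanishing factors. Now linearise (6.8). The difference of the first two equations gives $d\alpha_1=d\alpha_2$. The last two then give $d\theta=0$ and $d\alpha_i=0$. Finally $d\delta=0$, because $\delta\neq0$.

On the convex set $\{|q-q^*|\le\eta,\ \|\mathcal E\|\le\eta^2\}$ consider the map
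$$(q,\mathcal E)\mapsto\big(q-J^{-1}\Psi(q,\mathcal E),\ \mathcal E'\big),$$
where $\mathcal E'$ is the right-hand side of (9.2). The first component is within $C\eta^2\le\eta$ of $q^*$ if $\eta$ is small. Since $\operatorname{Lip}u_i=O(s^2)$ and $f_i\in C^1$, we have $\|\mathcal E'\|\to0$ uniformly as $\varepsilon\to0$. So the set is invariant for small $\varepsilon$.

For fixed $\varepsilon$ the map is continuous. Its image is equicontinuous, because the $u_i$ are uniformly Lipschitz on $\mathbb R$ and the $\hat u_i'$ are uniformly Lipschitz on $[0,w]$. Schauder's theorem gives a fixed point.

At the fixed point, $\hat u_i$ is within $O(\eta)$ in $C^2$ of the limiting cubic. That cubic has a non-degenerate zero minimum at the firm's own boundary and a non-degenerate maximum $1$ at its target. Elsewhere on the closed interval it lies strictly between $0$ and $1$. Hence $0\le\hat u_i\le1$ for small $\eta$.

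Put $S_1=(-\infty,c]$ and $S_2=[c+\lambda sw,\infty)$. The monotonicity of $f_i$ extends slightly beyond $x^*$, because $f_i'(x^*)\ne0$. Therefore $f_i-m_i\le-c's$ on $S_i$ for some $c'>0$, whereas $\mathcal R_iu_i=O(s^2)$. Lemma 9.1 applies with $r=0$. ∎

### Proof of Theorem 4.3

We lay the profiles of Proposition 6.1 along the hypersurface $\{\Delta=0\}$. Fix a small $\eta>0$. It suffices to obtain $\|r_i\|\le C_1\eta s$ for all small $\varepsilon$, with $C_1$ independent of $\eta$, and then to let $\eta\to0$ slowly. Constants $C$ and $O(\cdot)$ terms below may depend on $\eta$.

*Step 1. The construction.* Let $p$, $\omega^*$ and $2\lambda^*$ be the values of $p_i$, $w$ and $\delta$ in (6.9) for $g=1$. Let $\Omega:\mathbb R\to(0,\infty)$ be the inverse of $\omega\mapsto\omega/6-p/\omega^2$. By (6.2), $\Omega(\lambda^*)=\omega^*$. Put
$$Q(v,\omega)=pv^2+\tfrac13\omega^3v^2(1-v),\qquad0\le v\le1 .$$
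Then $Q(v,\omega^*)=U_1(v\omega^*)$. Hence $0\le Q\le1$ for $0<\omega\le\omega^*$, and there is $v^*\in(0,1)$ with
$$Q(v^*,\omega^*)=1,\qquad Q(1-v^*,\omega^*)=p.$$

Choose a smooth non-decreasing $\chi$ with $\chi(\lambda)=\lambda$ for $\lambda\le\lambda^*-\eta$ and $\chi(\lambda)=\lambda^*$ for $\lambda\ge\lambda^*+\eta$. Let $G=|\sigma^\top\nabla\Delta|^2$ and
$$H=F_{1/2}-F_{1/2}(x^*)+(\lambda^*+2\eta)\,(G(x^*)\varepsilon)^{1/3}.$$
Define the constants $m_i$ by $f_1-m_1=H+\Delta$ and $f_2-m_2=H-\Delta$. On $\{|\Delta|<c_0\}$ define the functions
$$\lambda=\frac H{(G\varepsilon)^{1/3}},\qquad\omega=\Omega(\chi(\lambda)),\qquad K=(G\varepsilon)^{1/3}\omega,\qquad v=\frac12+\frac\Delta K .$$
Set
$$S_1=\{v\le0\}\cup\{\Delta\le-c_0\},\qquad S_2=\{v\ge1\}\cup\{\Delta\ge c_0\}.$$
For small $\varepsilon$ these sets are closed and disjoint. On $D=\{0<v<1\}$ put $u_1=\varepsilon Q(v,\omega)$ and $u_2=\varepsilon Q(1-v,\omega)$. Extend $u_i$ by $0$ on $S_i$ and by $p\varepsilon$ on $S_j$.

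Since $\nabla H(x^*)=0$, for each fixed $R$ and small $\varepsilon$ we have $\omega=\omega^*$ on $B(x^*,Rs)$. For large $R$ this ball contains points $y_1,y_2$ with $v(y_1)=v^*$ and $v(y_2)=1-v^*$. This gives conditions (a) and (b) of Lemma 9.1.

*Step 2. Derivative bounds.* By A.2, the set $\{H\ge0\}$ shrinks to $x^*$. So for small $\varepsilon$ we have $\lambda\le\lambda^*+3\eta$, and hence $|\lambda-\chi(\lambda)|\le3\eta$. By A.5, $\lambda\ge-C/s$. Thus
$$s^{1/2}/C\le\omega\le\omega^*,\qquad|\lambda|\le C\omega^{-2}.$$
The Hessian of $H$ is bounded, so $|\nabla H|^2\le C(\sup H-H)\le Cs\omega^{-2}$. It follows that $|\nabla\lambda|\le Cs^{-1/2}\omega^{-1}$ and $|\nabla^2\lambda|\le C/s$.

The first two derivatives of $\Omega\circ\chi$ are $O(\omega^3)$ and $O(\omega^5)$. Therefore
$$|\nabla\omega|\le Cs^{-1/2}\omega^2,\qquad|\nabla^2\omega|\le C\omega^3/s,\qquad|\nabla K|\le Cs^{1/2}\omega^2,\qquad|\nabla^2K|\le C .$$
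On $\{0\le v\le1\}$ we have $|\Delta|\le K/2$ and $K\ge s^{3/2}/C$. Hence
$$\nabla v=\frac{\nabla\Delta+O(s^{1/2}\omega^2)}K,\qquad\nabla^2v=O(s^{-3/2}).$$
Consequently $\operatorname{Lip}u_i=O(s^{3/2})$, and in $D$
$$\nabla^2u_1=\varepsilon\,Q_{vv}\,\frac{\nabla\Delta\otimes\nabla\Delta}{K^2}+O(s^{3/2}).$$

*Step 3. The residual.* Since $Q_{vv}=2p-\omega^3/3-2\omega^3\Delta/K$, we have
$$\frac{\varepsilon G\,Q_{vv}}{2K^2}=-(G\varepsilon)^{1/3}\chi(\lambda)-\Delta .$$
So in $D$,
$$(\mathcal L-\rho_1)u_1+f_1-m_1=(G\varepsilon)^{1/3}\big(\lambda-\chi(\lambda)\big)+O(s^{3/2}).$$
For small $\varepsilon$ the modulus of this residual is at most $C_1\eta s$. The residual extends continuously to the closed set $\{0\le v\le1\}$. By Tietze's theorem, its negative extends to a continuous $r_1$ on $\mathbb R^d$ with the same bound. The equality in Lemma 9.1(c) now holds for Firm 1.

On $\{v\le0\}$ we have
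$$H+\Delta\le(G\varepsilon)^{1/3}\big(3\eta-\omega/3-p/\omega^2\big)\le-c_1s,$$
where $c_1>0$ does not depend on $\eta$ once $\eta$ is small. The bound $H+\Delta\le-c_1s$ also holds on $\{\Delta\le-c_0\}$. In the interior of $S_1$ we have $(\mathcal L-\rho_1)u_1=O(s^{3/2})$. The boundary of $S_1$ is a null set, because $\nabla v\ne0$ there. So the inequality in Lemma 9.1(c) holds for small $\varepsilon$ when $C_1\eta<c_1$.

The argument for Firm 2 is symmetric, and Lemma 9.1 completes the proof. ∎
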